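# Optimal Invariance with Message Passing in Chronological Split Temporal Graphs: The Exact Exponential Rate and the Cost in Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph neural network (GNN) is trained on old nodes and tested on the newest ones, message passing itself creates a distribution shift. The IMPaCT method aligns moments of the messages and bounds the remaining Wasserstein distance. At degree $d$, this bound and later ones are at best of order $d^{-1/2}$. Under the IMPaCT assumptions, with independently drawn neighbors, we make the distance exponentially small in $d$ at every depth. Our method, Jacobi Message Passing, averages $m$ neighbors chosen from timestamps alone. For $m\le d/10$ its worst-case shift is $\exp(-d\,\mathcal I(m/d)+O(\log d))$ for an explicit function $\mathcal I$, and no local rule that averages $m$ neighbors at test time has a better exponent. We also find the cost of exponential invariance. It is attainable if the test variance may grow by a factor above two, whereas any factor below two forces a shift of order at least $d^{-1/2}$.

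## 1 Introduction

In node classification with a chronological split, a training node has neighbors in its past and its future, while a test node has no future. The two kinds of nodes therefore receive differently distributed messages, even if labels and features do not drift.

The IMPaCT paper (Anonymous) corrects the mean of the messages by a reweighting called Persistent Message Passing (PMP). Its main guarantee, Corollary 4.5.1, concerns scalar messages bounded by $C$, with variance at most $V$ and sub-Gaussian constant $\tau$. It bounds the Wasserstein distance $W_1$ between their class-conditional laws at two times by a depth factor times $O(\min\{(CV)^{1/3},\tau\sqrt{\log C}\})$. For an average of $d$ neighbors, this is at best of order $d^{-1/2}$.

We ask how small the distance can be made. Put $\rho=3+2\sqrt2$ and

$$\Xi(d,m)=\rho^{-d}\,\frac{8^{m/2}}{m!}\sqrt{\frac{(d+m)!}{(d-m)!}}. \tag{1}$$

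By Stirling's formula, $\Xi(d,m)=\exp(-d\,\mathcal I(m/d)+O(\log d))$ uniformly in $1\le m\le d$, where

$$\mathcal I(\theta)=\log\rho+\theta\log\frac{\theta}{\sqrt8}+\frac{1-\theta}{2}\log(1-\theta)-\frac{1+\theta}{2}\log(1+\theta). \tag{2}$$

Table 1: Bounds on the train–test distance at degree $d$.

| Method | Scope | Bound |
|---|---|---|
| PMP (Anonymous) | scalar, any depth | at best $d^{-1/2}$ |
| STAMP (Park et al.) | vector, first layer | at best $d^{-1/2}$ |
| PMP (Theorems 4.4, 5.3) | vector, any depth | $\Theta(d^{-1/2})$ |
| JMP, $m\le d/10$ (Theorems 4.3, 5.1) | vector, any depth | $d^{O(1)}e^{-d\,\mathcal I(m/d)}$, optimal |

**Contributions**

(a) We construct a label-free neighbor sampler whose shift is $d^{O(1)}\Xi(d,m)$ at any fixed depth, in both $W_1$ and total variation. With $m=\lfloor d/10\rfloor$, it approximates the same limit as PMP with the same order of accuracy.

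(b) We prove a matching lower bound. We also show that no consistent local rule of any form has an exponent above $\mathcal I(0)$.

(c) We show that the transition from polynomial to exponential invariance occurs at exactly twice the test variance of PMP.

(d) We transfer the total variation guarantee to finite graphs.

## 2 Related Work

### 2.1 Graph Neural Networks

Averaging a fixed number of sampled neighbors goes back to GraphSAGE (Hamilton et al., 2017). We change only the selection probabilities. Convergence of GNNs to mean-field limits is studied by Keriven et al. (2020) and Maskey et al. (2022), and our layer-by-layer estimate is of this standard kind.

### 2.2 Domain Adaptation

Classical bounds control the test risk by the training risk, a distance between the domains, and a joint error term (Ben-David et al., 2010; Redko et al., 2017). We align class-conditional laws, so the last term does not arise.

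For graphs, Liu et al. (2023; 2024) and Noh & Ha (2026) reweight or resample edges using estimated label-to-label connection probabilities. The aim of aligning the whole neighbor multiset appears in Liu et al. (2024). Our samplers estimate no connection probabilities.

### 2.3 Prior Studies

The closest subsequent work is STAMP (Park et al.). For features whose mean depends on time, it proves the first-layer bound $2\sigma/\sqrt{|\mathbf T|n_{\min}}$, where $\sigma^2$ bounds the feature variance and $n_{\min}$ is the least number of neighbors per timestamp. It also proves minimax optimality of its variance among fixed weightings.

Our baseline sampler is rejection sampling (von Neumann, 1951). Block & Polyanskiy (2023), Shin et al. (2026) and Kurennoy et al. (2026) give minimax results for selecting one proposal out of many. Accurate message passing requires the joint law of a growing number of selections.

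Reading a randomized algorithm from nonnegative Bernstein coefficients is an idea from Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). Using Ramsey's theorem to make an algorithm order-invariant follows Moran et al. (1985).

## 3 Method Explanation

### 3.1 Motivation of Our Method

A training node sees some time lags on both sides and others on one side only. PMP gives neighbors of the second kind twice the weight. This repairs the mean of the message but not its fluctuations. We instead select neighbors so that the selected list is distributed almost exactly like a list of test neighbors. Only one number needs correcting: how many selected neighbors are of the second kind.

### 3.2 Problem Setting

Let $\mathbf T=\{\dots,t_{\max}-1,t_{\max}\}$, with test nodes at time $t_{\max}$, and let $\mathbf Y$ be a finite label set. The *type* of a node is its label and time. We keep the three IMPaCT assumptions.

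1. The law of the label does not depend on time.
2. The law of the feature given the label does not depend on time.
3. A neighbor of a node of type $(y,t)$ has type $(\tilde y,\tilde t)$ with probability $\mathcal P_{yt}(\tilde y,\tilde t)=f(y,t)\,g(y,\tilde y,|\tilde t-t|)$.

**Neighborhoods.** IMPaCT treats neighbors as uncorrelated when computing variances. We assume independence explicitly. A node of type $(y,t)$ draws its feature and, independently, a degree that is at least $d$. The degree law may depend arbitrarily on $(y,t)$. The types of its neighbors are i.i.d. from $\mathcal P_{yt}$, and these neighbors generate independent subtrees in the same way.

The *mark* of a neighbor is its label together with its lag $|\tilde t-t|$. The neighbor is *double* if $0<|\tilde t-t|\le t_{\max}-t$, and *single* otherwise. Its PMP weight $w$ is $1$ or $2$, respectively. Let $q_{yt}$ be the law of a mark, let $p_y=q_{y,t_{\max}}$, and let $s$ be the probability that a neighbor is single. Assumption 3 gives $p_y\propto g$ and $q_{yt}\propto g/w$. Hence

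$$w\,q_{yt}=(1+s)\,p_y. \tag{3}$$

In particular, the marks that are single at time $t$ have $p_y$-probability $2s/(1+s)$. Conditionally on being single, or on being double, a mark has the same law under $q_{yt}$ and $p_y$.

**Networks.** Let $X_v^{(0)}$ be the feature of $v$, and let $X_v^{(k)}=F_k(X_v^{(k-1)},M_v^{(k)})$. The message $M_v^{(k)}$ is an average of the layer-$(k-1)$ representations of neighbors. For PMP it is the $w$-weighted average. Layer $k$ takes values in a closed convex set $\mathcal X_k$ of diameter $C_k<\infty$ in a separable Hilbert space, and $F_k:\mathcal X_{k-1}^2\to\mathcal X_k$ satisfies

$$\|F_k(x,u)-F_k(x',u')\|\le G_0\|x-x'\|+G_1\|u-u'\|.$$

Put $G=G_0+G_1$ and $\Gamma_K=\sum_{k=0}^{K-1}G^{K-1-k}C_k$. One can always take $C_k\le G^kC_0$, and then $\Gamma_K\le KG^{K-1}C_0$. We write $Q_{yt}^{(K)}$ for the law of $M_v^{(K)}$ at a node of type $(y,t)$.

The *mean-field network* is defined by $\bar X_v^{(0)}=X_v^{(0)}$ and $\bar X_v^{(k)}=F_k(\bar X_v^{(k-1)},\mu^{(k)}(y))$ for $v$ of label $y$. Here $\mu^{(k)}(y)$ is the mean of $\bar X^{(k-1)}$ at a node whose label is drawn from $p_y$. This network does not involve time.

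### 3.3 Outline of the Methods

Section 4 defines two samplers and proves the improved multi-layer bound. Section 5 gives the lower bounds, and Section 6 treats finite graphs. Complete proofs are in the appendix.

## 4 Distribution Alignment Methods

**Definition 4.1.** A *sampler of fan-out $m$* selects an ordered list of $m$ distinct neighbors, using only the timestamps of the node and its neighbors and independent randomness. The list is drawn once per node, and every layer takes the plain average over it. The sampler has *defect* $\delta$ if, in every model and at every type, the selected marks are within total variation $\delta$ of $p_y^{\otimes m}$.

### 4.1 Thinned Message Passing: TMP

**Definition 4.2.** TMP accepts each single neighbor, and accepts each double neighbor with probability $1/2$. It selects the first $m\le d$ accepted neighbors, padding with rejected ones if necessary.

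**Theorem 4.1.** *If $m-1\le\theta d$ with $\theta<1/2$, then TMP has defect $\exp(-2d(1/2-\theta)^2)$.*

*Proof.* Neighbors are accepted independently with probability $(1+s)/2\ge1/2$. Given which ones are accepted, their marks are i.i.d. from $p_y$ by (3). So the defect is at most $\Pr[\mathrm{Bin}(d,1/2)\le m-1]$, and Hoeffding's inequality applies. ∎

### 4.2 Jacobi Message Passing: JMP

By (3), a sampler has to turn a $\mathrm{Bin}(d,s)$ count of single neighbors into a $\mathrm{Bin}(m,2s/(1+s))$ count without knowing $s$. For $1\le j\le m$, put

$$\omega_j(s)=s^j(1-s)^{m+1-j},\qquad \varphi_j(s)=j\binom mj\int_0^1\frac{(1+\tau)^{j-1}}{(1+\tau s)^{m+1}}\,d\tau .$$

Let $\tilde\varphi_j$ be the polynomial of degree at most $d-m-1$ that minimizes $\int_0^1\omega_j^2(\varphi_j-\tilde\varphi_j)^2\,ds$. It is a truncated Jacobi series. Set $\varphi_j=\tilde\varphi_j=0$ for $j\in\{0,m+1\}$. For $0\le j\le m$, define $R_j$, $A_j$ and numbers $\kappa(j\mid k)$ by

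$$R_j=\binom mj+(1-s)\tilde\varphi_j-s\tilde\varphi_{j+1},\qquad A_j=s^j(1-s)^{m-j}R_j=\sum_{k=0}^d\kappa(j\mid k)\binom dk s^k(1-s)^{d-k}. \tag{4}$$

**Definition 4.3.** JMP takes $d$ uniformly chosen neighbors and counts the number $k$ of single ones. It draws $j$ with probability $\kappa(j\mid k)$. It then selects $j$ single and $m-j$ double neighbors uniformly from these $d$, and orders them at random.

The table $\kappa$ depends only on $(d,m)$. Once it is computed, JMP is a graph modification that takes time linear in the number of edges.

**Theorem 4.2.** *Let $1\le m\le d/10$. Then each $\kappa(\cdot\mid k)$ is a probability distribution supported on $\{j: j\le k,\ m-j\le d-k\}$, and JMP has defect $2d^{3/2}\,\Xi(d,m)$.*

**Sketch of proof** The products $\omega_j\varphi_j$ are differences of binomial tails, so the probabilities in (4) telescope to one. Rodrigues' formula gives the truncation error, and an estimate on a complex circle gives nonnegativity. See Appendices A.1 and A.2.

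At $m=d/10$ the exponent is $\mathcal I(0.1)\approx1.33$. The binomial tail in the proof of Theorem 4.1 has exponent about $0.37$.

### 4.3 Theoretical Analysis in Multi-Layer GNNs

The *sampled tree* of $v$ consists of its selected descendants to depth $K$, with labels and features but without timestamps. Put $S_K=1+m+\dots+m^{K-1}$.

**Theorem 4.3.** *Consider a sampler of fan-out $m$ and defect $\delta$. For all $K,y,t,t'$, and $v$ of type $(y,t)$,*

$$W_1\big(Q_{yt}^{(K)},Q_{yt'}^{(K)}\big)\le2\Gamma_K\delta,\qquad \mathbb E\|M_v^{(K)}-\mu^{(K)}(y)\|\le\Gamma_K\Big(\delta+\frac1{\sqrt{2m}}\Big).$$

*The sampled trees at types $(y,t)$ and $(y,t')$ are within total variation $2S_K\delta$. In particular, JMP with $m\le d/10$ satisfies*

$$W_1\big(Q_{yt}^{(K)},Q_{yt'}^{(K)}\big)\le4\Gamma_K\,d^{3/2}\,\Xi(d,m)=\Gamma_K\,e^{-d\,\mathcal I(m/d)+O(\log d)}.$$

**Sketch of proof** Couple the sampled tree with an ideal $m$-ary tree whose law does not involve time. See Appendix A.3.

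Averaging the total variation bound over labels, using Assumption 1, gives a risk bound that needs no Lipschitz condition.

**Corollary 4.3.1.** *For every classifier that is a function of the features on the sampled tree, and every loss in $[0,1]$, the population risks satisfy $|R_{te}-R_{tr}|\le2S_K\delta$.*

The same recursion gives the rate of PMP itself (Appendix A.3).

**Theorem 4.4.** *PMP satisfies $\mathbb E\|M_v^{(K)}-\mu^{(K)}(y)\|\le\Gamma_K\sqrt{2/d}$. Hence $W_1(Q_{yt}^{(K)},Q_{yt'}^{(K)})\le2\Gamma_K\sqrt{2/d}$.*

## 5 Limits of Alignment Methods

Consider all models in which every degree equals $d$ and the features lie in the unit ball of $\ell^2$. A *local rule* is any randomized map from the timestamps and features of a node and its neighbors to a message in $\ell^2$. It may act differently at different times, but it is not told the model.

The *shift* $\mathrm{Sh}$ of a rule is the supremum, over models, labels $y$ and times $t$, of the $W_1$ distance between its message laws at $(y,t)$ and $(y,t_{\max})$.

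All our lower bounds use *star models*. The target has label $*$ and feature $0$, and its neighbors have other labels. Every other label has a deterministic feature and connects only to its own label and time. The first level then determines the whole tree.

The lower bounds therefore also apply to rules that inspect the tree to any depth. Moreover, with $F_k(x,u)=u$, the message of PMP or of a sampler is the same in every layer. So the additional contraction factors in the IMPaCT bound, which come from modeling an average as a mixture of laws, have no counterpart for actual averages.

### 5.1 The Exact Rate

Let $\mathrm{Sh}^*(d,m)$ be the infimum of the shift over local rules that average $m$ uniformly chosen neighbors at test time. Their behavior at training times is unrestricted. Both TMP and JMP are such rules.

**Theorem 5.1.** *For $1\le m\le d/10$,*

$$\frac{\Xi(d,m)}{400\,m(d+1)}\le\mathrm{Sh}^*(d,m)\le8d^{3/2}\,\Xi(d,m).$$

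*Thus $\mathrm{Sh}^*(d,m)=\exp(-d\,\mathcal I(m/d)+O(\log d))$. The lower bound holds for all $1\le m\le d$.*

**Sketch of proof** Random signs prevent a rule from imitating neighbors it has not seen. This forces the expectation of a suitable test function to be a polynomial multiple of $s^j(1-s)^{m-j}$, which one Jacobi function annihilates. See Appendix A.4.

### 5.2 Arbitrary Test-Time Rules

One might hope to do better by also distorting the test messages, so that the two laws meet in between. This cannot raise the exponent above $\mathcal I(0)=\log\rho$.

**Theorem 5.2.** *Suppose a local rule satisfies $\mathbb E\|M_v-\mu^{(1)}(y)\|\le a$ at test time in every model. Then for every $0<u\le1$,*

$$\mathrm{Sh}\ge\tfrac13(u-2a)\,e^{-2d\sqrt u}\,\rho^{-d-1}.$$

**Sketch of proof** On a Ramsey set of lags, the test rule sees only the order of the lags. It cannot tell which of them will be double at a training time. See Appendix A.5.

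So no rule with $a<1/2$ is exactly invariant. Call a sequence of rules *consistent* if $a\to0$ as $d\to\infty$. Taking $u=2a+1/d$ shows that every consistent sequence has $\mathrm{Sh}\ge\rho^{-d-o(d)}$. JMP with $m\to\infty$ and $m=o(d)$ is consistent and attains this exponent.

### 5.3 The Cost in Variance

At test time PMP has mean squared error $\sigma^2/d$, where $\sigma^2$ is the total variance of the feature of one neighbor. A rule has *variance factor* $\gamma$ if $\mathbb E\|M_v-\mu^{(1)}(y)\|^2\le\gamma\sigma^2/d$ at test time in every model.

**Theorem 5.3.**

*(i) If $\gamma>2$, some rule with variance factor $\gamma$ has $\mathrm{Sh}\le4\exp(-2d(1/2-1/\gamma)^2)$.*

*(ii) If $\gamma<2$, every sequence of rules with variance factor $\gamma$ has $\liminf_{d\to\infty}\sqrt d\;\mathrm{Sh}>0$.*

**Sketch of proof** When single neighbors are rare, a training node has about half the Fisher information of a test node. See Appendix A.6.

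Theorem 4.4 is therefore sharp in $d$. Also, $\mathrm{Sh}^*(d,\lfloor\theta d\rfloor)$ is $e^{-\Theta(d)}$ for $0<\theta<1/2$ and $\Theta(d^{-1/2})$ for $1/2<\theta\le1$. The last upper bound comes from applying PMP to $\lfloor\theta d\rfloor$ neighbors.

## 6 Finite Graphs

Both results of this section are proved in Appendix A.7.

**Proposition 6.1.** *Suppose each type has a finite population of at least $N$ nodes. Each node draws its neighbor types as in Section 3.2 and fills each slot independently with a uniform node of that type. Then the total variation bound of Theorem 4.3 and the bound of Corollary 4.3.1 hold with $2S_K\delta+S_{K+1}^2/N$.*

The Temporal Stochastic Block Model (TSBM) of IMPaCT ties the degree law to $g$. This extra structure removes the defect term.

**Proposition 6.2.** *Take an undirected TSBM with $N$ nodes of each type and edge probabilities $g(y,\tilde y,|t-\tilde t|)/N$. Put $D=\max_y\sum_{\tilde y}\sum_{\Delta\ge0}g(y,\tilde y,\Delta)$. Grow the sampled tree breadth first, applying TMP without padding to the randomly ordered neighbors not yet in the tree. Then the trees at types $(y,t)$ and $(y,t')$ are within total variation $2S_KD(D+S_{K+1})/N$.*

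## 7 Conclusions

First moment alignment leaves a shift of order $d^{-1/2}$. Selecting neighbors makes the shift exponentially small at every depth, and the necessary increase in variance has threshold two. For fan-out $m\le d/10$, the optimal exponent is $\mathcal I(m/d)$ and JMP attains it.

**Limitations.** We do not determine the exact exponent for $1/10<m/d<1/2$, or the behavior at variance factor exactly two. The lower bounds are worst cases over Assumptions 1–3, which leave degrees free. They do not cover methods that pool labeled nodes across the graph, such as the second moment corrections of IMPaCT. Theorem 5.1 uses feature dimension $2m^2$, and Theorem 5.2 uses unbounded lags. Our risk bounds concern population risks, and we report no experiments.

## References

Anonymous. IMPaCT GNN: Imposing invariance with message passing in chronological split temporal graphs. Manuscript under review.

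S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.

A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

W. Hamilton, R. Ying, J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS* 4, 1994.

N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

A. Kurennoy, R. Yarullin, F. Reid. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

S. Liu et al. Structural re-weighting improves graph domain adaptation. *ICML*, 2023.

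S. Liu, D. Zou, H. Zhao, P. Li. Pairwise alignment improves graph domain adaptation. *ICML*, 2024.

S. Maskey, R. Levie, Y. Lee, G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.

S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. *JACM* 32, 1985.

Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

H. Noh, W. Ha. A unified pairwise distribution matching framework for graph domain adaptation under structure shift. arXiv:2612.06033, 2026.

J. Y. Park, S. Park, H. Park. STAMP: Symmetric temporal averaging message passing for domain adaptation in chronologically split graphs. arXiv:2411.10957, revised version.

I. Redko, A. Habrard, M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*, 2017.

S. Shin, J. Pang, K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

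G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12, 1951.

## A Appendix

### A.1 Jacobi Coefficients

Fix integers $r\ge1$, $0\le j\le r$ and $n\ge0$. Put $J=n+r$, $l=2j-r$ and $\omega=s^j(1-s)^{r-j}$. The Jacobi polynomials for the weight $\omega^2$ on $[0,1]$ are

$$P_n=\frac1{n!\,\omega^2}\frac{d^n}{ds^n}\big[s^{J+l}(1-s)^{J-l}\big]=\sum_{i=0}^n(-1)^i\binom{J+l}{n-i}\binom{J-l}{i}s^i(1-s)^{n-i}. \tag{5}$$

They form a complete orthogonal system (Szegő, 1975, §§3.1, 4.3), with

$$h_n=\int_0^1\omega^2P_n^2\,ds=\binom{2J}{n}\Big/\Big[(2J+1)\binom{2J}{J+l}\Big].$$

Thus $\psi_n=\omega P_n/\sqrt{h_n}$ is a polynomial of degree $J$ with unit norm in $L^2[0,1]$. Expanding it in Legendre polynomials and applying Cauchy–Schwarz gives $|\psi_n|\le J+1$ on $[0,1]$.

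For $0\le\tau\le1$, integrating by parts $n$ times gives

$$\int_0^1\frac{\omega^2P_n}{(1+\tau s)^r}\,ds=\binom{J-1}{r-1}\int_0^1\frac{\tau^ns^{J+l}(1-s)^{J-l}}{(1+\tau s)^J}\,ds. \tag{6}$$

If $n\ge r$, this is nondecreasing in $\tau$, because the logarithmic derivative of the integrand is $n/\tau-Js/(1+\tau s)\ge(n-J/2)/\tau\ge0$. Define

$$a_j(J,r)=\binom rj2^j\int_0^1\frac{\omega\,\psi_n}{(1+s)^r}\,ds>0.$$

**Lemma 1.**

*(a) If $r\le J/3$, then $\sum_{j=0}^ra_j(J,r)\le\frac rJ\sqrt{2J+1}\;\Xi(J,r)$.*

*(b) For all $1\le r\le J$, we have $a_{\lceil r/2\rceil}(J,r)\ge\Xi(J,r)/(17J)$.*

*Proof.* Put $e^z=\sqrt2\,s/(1-s)$, so that $(1+s)/(s(1-s))=3+\sqrt8\cosh z$. Definition (1) can be rewritten as

$$\Xi(J,r)=\rho^{-J}8^{r/2}\binom Jr\Big[\binom{2J}{J}\Big/\binom{2J}{n}\Big]^{1/2}.$$

Using $2^j=2^{r/2}2^{l/2}$ and (6) with $\tau=1$, we obtain

$$a_j=\frac rJ\sqrt{2J+1}\;\Xi(J,r)\cdot2^{-r}\binom rj\Bigg[\frac{\binom{2J}{J+l}}{\binom{2J}{J}}\Bigg]^{1/2}\int_0^1e^{lz}\Big(\frac{\rho}{3+\sqrt8\cosh z}\Big)^Jds.$$

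For (a), bound the bracket by $1$ and use $\sum_j2^{-r}\binom rje^{lz}=\cosh^rz$. The weighted AM–GM inequality gives

$$(3+\sqrt8\cosh z)/\rho\ge(\cosh z)^{\sqrt8/\rho}\ge(\cosh z)^{1/3}.$$

So the summed integrand is at most $1$.

For (b), we have $l\in\{0,1\}$, the bracket is at least $1/2$, and $2^{-r}\binom rj\ge1/(r+1)$. On $0\le z\le J^{-1/2}$ the integrand is at least $\cosh^{-J}z\ge e^{-1/2}$, and $ds/dz=s(1-s)\ge1/5$. Hence $a_j\ge e^{-1/2}\,\Xi(J,r)/(10J)\ge\Xi(J,r)/(17J)$. ∎

### A.2 Proof of Theorem 4.2

Let $B_j(s)=\binom mj(2s)^j(1-s)^{m-j}/(1+s)^m$ be the mass function of $\mathrm{Bin}(m,2s/(1+s))$.

**Step 1: Telescoping.** The probability $(1+\tau)s/(1+\tau s)$ moves from $s$ to $2s/(1+s)$ as $\tau$ goes from $0$ to $1$. Integrating $\frac{d}{dp}\Pr[\mathrm{Bin}(m,p)\ge j]=j\binom mjp^{j-1}(1-p)^{m-j}$ along this path gives

$$\Pr[\mathrm{Bin}(m,\tfrac{2s}{1+s})\ge j]-\Pr[\mathrm{Bin}(m,s)\ge j]=\omega_j\varphi_j.$$

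Subtract consecutive identities and divide by $s^j(1-s)^{m-j}$:

$$\binom mj\frac{2^j}{(1+s)^m}=\binom mj+(1-s)\varphi_j-s\varphi_{j+1}. \tag{7}$$

By (4), $\sum_jA_j$ telescopes to $1$. The Bernstein polynomials are linearly independent, so $\sum_j\kappa(j\mid k)=1$. Since $\deg R_j\le d-m$, we also have $\kappa(j\mid k)=0$ unless $j\le k\le d-m+j$.

Now use Appendix A.1 with $r=m+1$, and expand $\varphi_j=\sum_nc_{j,n}P_n$ for $1\le j\le m$. The terms omitted from $\tilde\varphi_j$ have $n\ge d-m\ge9m$. For these terms, monotonicity in (6) and the bound $j\int_0^1(1+\tau)^{j-1}d\tau\le2^j$ give

$$0\le c_{j,n}\le\binom mj\frac{2^j}{h_n}\binom{n+m}{m}\int_0^1\frac{s^{J+l}(1-s)^{J-l}}{(1+s)^J}\,ds\le\frac{a_j(J,m+1)}{\sqrt{h_n}}. \tag{8}$$

**Step 2: The omitted terms in a stronger norm.** Put $x=1-2s$ and $\|\sum_ib_ix^i\|_*=\sum_i|b_i|$. This norm is submultiplicative and dominates the supremum over $s\in[0,1]$. Also $\|s\|_*=\|1-s\|_*=1$.

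The absolute coefficients in (5), divided by $\binom{2J}{n}$, form a hypergeometric law with success fraction $\pi=(J-l)/(2J)$. The mean of a continuous convex function under a hypergeometric law is at most its mean under the corresponding binomial law (Hoeffding, 1963, Theorem 4). On the circle $|x|=1$ we have $|s|^2+|1-s|^2=1$, so

$$|P_n|\le\binom{2J}{n}\big(\pi|s|+(1-\pi)|1-s|\big)^n\le\binom{2J}{n}\Big(\frac{1+l^2/J^2}{2}\Big)^{n/2}.$$

Here $|l|\le m-1<J/10$. Parseval's identity and Cauchy–Schwarz therefore give

$$\|P_n\|_*\le\sqrt{n+1}\binom{2J}{n}(1.01/2)^{n/2}.$$

Let $Z\sim\mathrm{Beta}(\alpha,2J+2-\alpha)$ with $\alpha=J+l+1=n+2j+1$. Then (8) says that

$$c_{j,n}\binom{2J}{n}\le\binom mj2^j\binom{n+m}{m}\,\mathbb E(1+Z)^{-J}.$$

The substitution $s\mapsto2s/(1+s)$ in the beta integral gives $\mathbb E(1+Z)^{-2J-2}=2^{-\alpha}$. By Jensen's inequality, $\mathbb E(1+Z)^{-J}\le2^{-\alpha J/(2J+2)}\le2^{1-\alpha/2}$. Combining these bounds,

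$$\|c_{j,n}P_n\|_*\le\binom mj\eta_n,\qquad \eta_n=\sqrt{2(n+1)}\binom{n+m}{m}(0.503)^n.$$

So the Jacobi series converges in $\|\cdot\|_*$, and its sum is $\varphi_j$ by completeness. With $\eta=\sum_{n\ge9m}\eta_n$, we get $\|\varphi_j-\tilde\varphi_j\|_*\le\binom mj\eta$.

For $n\ge9m$ we have $\eta_{n+1}/\eta_n\le\sqrt{1.1}\cdot\frac{10}{9}\cdot0.503$, so $\eta\le2.42\,\eta_{9m}$. Since $\binom{10m}{m}\le(10e)^m/e$ and $20e(0.503)^9<0.1121$,

$$(m+1)2^m\eta\le4(m+1)\sqrt m\,(0.1121)^m<0.9. \tag{9}$$

The middle expression is largest at $m=1$.

**Step 3: Nonnegativity.** Let $\mathcal C$ be the cone generated by $s^i(1-s)^{d-m-i}$ for $0\le i\le d-m$. Write $1=(1-s)+s$ and $x=(1-s)-s$. Expanding shows that $\mathcal C$ contains $(1-s)^i$ and $1\pm x^i$ for $i\le d-m$. Hence $c+H\in\mathcal C$ whenever $\deg H\le d-m$ and $\|H\|_*\le c$.

Truncate the expansion of $(1+s)^{-m}$ around $s=1$:

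$$\Pi=2^{-m}\sum_{n=0}^{d-m}\binom{n+m-1}{n}2^{-n}(1-s)^n.$$

Then $\Pi-2^{-m}\in\mathcal C$. Termwise comparison with $\eta_n$ gives $\|(1+s)^{-m}-\Pi\|_*\le2^{-m}\eta/4$.

Put $H=R_j/(\binom mj2^j)-\Pi$. By (4), (7), (9) and $\binom mj+\binom m{j+1}\le(m+1)\binom mj$,

$$\|H\|_*\le(m+1)\eta+2^{-m}\eta/4\le2^{-m}(0.9+0.9/16)<2^{-m}.$$

Thus $R_j/(\binom mj2^j)=(\Pi-2^{-m})+(2^{-m}+H)\in\mathcal C$, which proves $\kappa(j\mid k)\ge0$.

**Step 4: The defect.** JMP selects $j$ single neighbors with probability $A_j(s)$. Given $j$, the selected marks have the law $p_y^{\otimes m}$ conditioned on containing $j$ singles, by (3). So the defect is at most the supremum over $s$ of

$$\frac12\sum_j|A_j-B_j|\le\sum_{j=1}^m|\omega_j(\varphi_j-\tilde\varphi_j)|\le\sum_{J\ge d+1}(J+1)\frac{m+1}{J}\sqrt{2J+1}\;\Xi(J,m+1).$$

The last step uses (8), $|\psi_n|\le J+1$ and Lemma 1(a). From (1),

$$\frac{\Xi(J+1,r)}{\Xi(J,r)}=\frac1\rho\sqrt{\frac{J+1+r}{J+1-r}},\qquad \frac{\Xi(d+1,m+1)}{\Xi(d,m)}=\frac{\sqrt{8(d+m+1)(d+m+2)}}{\rho\,(m+1)}. \tag{10}$$

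Since $d\ge10m$, the first term of the series is at most $1.1\,d^{3/2}\Xi(d,m)$, and successive terms have ratio at most $1/3$. The sum is below $2d^{3/2}\Xi(d,m)$. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

**Lemma 2.** *Consider two coupled networks with the same maps $F_k$ and the same root feature. Let $e_k$ and $b_k$ be the suprema, over root types, of the expected distances between their layer-$k$ representations and messages, respectively. If $b_k\le e_{k-1}+\varepsilon C_{k-1}$ for all $k\ge1$, then $b_K\le\varepsilon\Gamma_K$.*

*Proof.* Put $z_k=e_{k-1}+\varepsilon C_{k-1}$. Then $z_1=\varepsilon C_0$ and $e_k\le G_0e_{k-1}+G_1b_k\le Gz_k$. So $z_{k+1}\le Gz_k+\varepsilon C_k$, and $b_K\le z_K\le\varepsilon\Gamma_K$. ∎

*Proof of Theorem 4.3.* In the *ideal tree*, a node of label $y$ has $m$ children with i.i.d. labels from $p_y$, and features are drawn independently given labels. Its law does not involve time.

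Couple it to the sampled tree as follows. Give the roots the same feature, and couple the label vectors of their children so that they differ with probability at most $\delta$. Selection uses only timestamps, so given their types the selected children have independent subtrees with the usual laws. If the label vectors agree, continue recursively. Otherwise continue independently.

There are $S_K$ internal nodes, so the two trees differ with probability at most $S_K\delta$. Also $b_k\le e_{k-1}+\delta C_{k-1}$, so by Lemma 2 the messages are within $\Gamma_K\delta$ in expectation. The triangle inequality gives both shift bounds.

Next compare the ideal network with the mean-field network on the same tree. A random vector in a set of diameter $C$ has total variance at most $C^2/2$. The average of $m$ independent copies of $\bar X^{(k-1)}$ is therefore within $C_{k-1}/\sqrt{2m}$ of $\mu^{(k)}(y)$ in expectation. Lemma 2 with $\varepsilon=1/\sqrt{2m}$ gives the accuracy bound. ∎

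*Proof of Theorem 4.4.* Compare PMP with the mean-field network. Given the types of the neighbors, the weights are fixed. So replacing each $X_i^{(k-1)}$ by $\bar X_i^{(k-1)}$ changes the message by at most $e_{k-1}$ in expectation.

Given the degree $d'\ge d$, the vectors $w_i(\bar X_i^{(k-1)}-\mu^{(k)}(y))$ are i.i.d. By (3), they are centered and have second moment at most $2(1+s)C_{k-1}^2/2\le2C_{k-1}^2$. Since $\sum_iw_i\ge d'$, we get $b_k\le e_{k-1}+C_{k-1}\sqrt{2/d}$. Apply Lemma 2. ∎

### A.4 Proof of Theorem 5.1

The upper bound is Theorem 4.3 with $\Gamma_1=2$.

For the lower bound, put $N=m^2$ and $j=\lceil m/2\rceil$. For $\xi\in\{\pm1\}^{2N}$, take a star model in which label $i\in\{1,\dots,2N\}$ has feature $\xi_ie_i$, where $(e_i)$ is the standard basis of $\ell^2$. Under $p_*$, with probability $2s/(1+s)$ a neighbor has lag $0$ and a uniform label in $\{1,\dots,N\}$. Otherwise it has lag $1$ and a uniform label in $\{N+1,\dots,2N\}$. At time $t_{\max}-1$, lag $0$ is single and has probability $s$.

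Call $c=\frac1m\sum_{i\in U}\varepsilon_ie_i$ a *center* if $\varepsilon_i=\pm1$, $U\subset\{1,\dots,2N\}$, $|U|=m$ and $|U\cap\{1,\dots,N\}|=j$. Define

$$\phi_\xi(z)=\sum_{\text{centers }c}\Big(\prod_{i\in U}\varepsilon_i\xi_i\Big)\big(1-2m\|z-c\|\big)_+ .$$

Distinct points of the lattice $\frac1m\mathbb Z^{2N}$ are at least $1/m$ apart. So the bumps have disjoint open supports, and $\phi_\xi$ is $2m$-Lipschitz.

At test time the message is a lattice point. It is a center exactly when the $m$ labels are distinct and $j$ of them have lag $0$, and then $\phi_\xi=1$. Hence $\mathbb E\phi_\xi(M)=\beta B_j(s)$, where $\beta\ge1-\binom m2/N\ge1/2$ does not depend on $s$ or $\xi$.

Let $A(s)$ be the expectation of $\phi_\xi(M)$ at time $t_{\max}-1$, averaged over uniform $\xi$. Given the number $k$ of single neighbors, the law of the input does not depend on $s$. So $A(s)=\sum_k\alpha_k\binom dks^k(1-s)^{d-k}$ for constants $\alpha_k$.

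Suppose $k<j$ or $d-k<m-j$, and condition on the neighbors and on the output $M$. At most one bump is nonzero at $M$, and its set $U$ contains a label that no neighbor has. The sign of that label is still uniform and independent of the other signs. Thus $\alpha_k=0$.

It follows that $A$ is $s^j(1-s)^{m-j}$ times a polynomial of degree at most $d-m$. It is therefore orthogonal to the function $\psi_n$ of Appendix A.1 with $r=m$ and $J=d+1$. Since $|A-\beta B_j|\le2m\,\mathrm{Sh}$ on $[0,1]$,

$$\tfrac12\,a_j(d+1,m)\le\int_0^1(\beta B_j-A)\,\psi_n\,ds\le2m\,\mathrm{Sh}.$$

Lemma 1(b) and (10) give $\mathrm{Sh}\ge\Xi(d,m)/(68\rho\,m(d+1))$, and $68\rho<400$. ∎

### A.5 Proof of Theorem 5.2

Use star models with neighbor labels $0$ and $1$, whose features are $0$ and $e_1$. Let $\phi(M)$ be the first coordinate of $M$ clipped to $[0,1]$. Fix $\eta>0$.

**Step 1: Order invariance.** For positive lags $\Delta\in\mathbb N^d$ and labels $\chi\in\{0,1\}^d$, let $\alpha(\Delta,\chi)$ be the conditional mean of $\phi(M)$ at test time. Color each $d$-set of lags by the table of values $\lfloor\alpha/\eta\rfloor$ over all its orderings and all $\chi$.

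There are finitely many colors, so Ramsey's theorem gives an infinite set $\mathbb H\subset\mathbb N$ whose $d$-subsets all have one color. For distinct lags in $\mathbb H$, the value $\alpha(\Delta,\chi)$ is thus within $\eta$ of a function $\bar\alpha(\operatorname{rank}\Delta,\chi)\in[0,1]$.

For i.i.d. uniform $U_1,\dots,U_d\in[0,1]$, put

$$b(u)=\mathbb E\,\bar\alpha\big(\operatorname{rank}U,(\mathbf 1\{U_i<u\})_i\big).$$

Given the indicators, the law of the ranks does not depend on $u$. So $b(u)=\sum_{k=0}^db_ku^k$ is a polynomial.

**Step 2: A family of models.** Choose blocks $H_1<H_2<H_3$ in $\mathbb H$, each finite and of size at least $d^2/\eta$. For $\lambda,v\in[0,1]$, let $p_*$ put

- mass $\lambda v$ uniformly on $H_1$, with label $1$;
- mass $(1-\lambda)v$ uniformly on $H_2$, with label $0$;
- mass $1-v$ uniformly on $H_3$, with label $0$.

Generate the lags as quantiles of the $U_i$. The labels are then $\mathbf 1\{U_i<\lambda v\}$, and ties among the lags have probability at most $\eta$. So the test mean of $\phi(M)$ is within $2\eta$ of $b(\lambda v)$. Since $\mu^{(1)}(*)=\lambda v\,e_1$,

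$$|b(u)-u|\le a+2\eta\qquad(0\le u\le1). \tag{11}$$

At time $t_{\max}-\max H_2$, the double neighbors are those with lags in $H_1\cup H_2$. They have probability $2v/(1+v)$. Substitute $v=v(x)=(1+x)/(3-x)$ for $x\in[-1,1]$, so that this probability is $(1+x)/2$. For fixed $\lambda$, the training mean of $\phi(M)$ is then a polynomial $A_\lambda(x)$ of degree at most $d$, and

$$|b(\lambda v(x))-A_\lambda(x)|\le\epsilon:=\mathrm{Sh}+2\eta. \tag{12}$$

**Step 3: Extracting the coefficients of $b$.** Let $\Lambda h=\frac1{2\pi}\int_0^{2\pi}h(\cos\vartheta)e^{-i(d+1)\vartheta}d\vartheta$. This functional annihilates polynomials of degree at most $d$, and $|\Lambda h|\le\sup|h|$. The Poisson kernel expansion gives

$$v(\cos\vartheta)=(\sqrt2-1)+\sqrt2\sum_{n\ne0}\rho^{-|n|}e^{in\vartheta}.$$

All coefficients are positive. Keeping one way of writing $d+1$ as a sum of $k$ positive integers gives $\Lambda(v^k)\ge2^{k/2}\rho^{-d-1}$ for $1\le k\le d$.

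By (12), the polynomial $\Theta(\lambda)=\sum_{k=1}^db_k\Lambda(v^k)\lambda^k$ is bounded in absolute value by $\epsilon$ on $[0,1]$. Bernstein's growth inequality says that such a polynomial satisfies $|\Theta(z)|\le\epsilon e^{d\zeta}$ for complex $z$, where $\zeta\ge0$ and $\cosh\zeta=|z|+|1-z|$. On $|z|=u$ we have $\cosh\zeta\le1+2u$, so $\zeta\le2\sqrt u$. Cauchy's estimate gives

$$|b_k|u^k\le2^{-k/2}\rho^{d+1}e^{2d\sqrt u}\,\epsilon.$$

Sum over $k$ and use (11):

$$u-2a-4\eta\le b(u)-b(0)\le3\rho^{d+1}e^{2d\sqrt u}\,(\mathrm{Sh}+2\eta).$$

Letting $\eta\to0$ proves the theorem. ∎

### A.6 Proof of Theorem 5.3

For (i), use TMP with $m=\lceil d/\gamma\rceil$. Its mean squared error at test time is $\sigma^2/m\le\gamma\sigma^2/d$, and Theorems 4.1 and 4.3 bound its shift.

For (ii), take the star model in which a neighbor has either lag $0$ and feature $e_1$, or lag $1$ and feature $0$. Let the first case have probability $s$ at time $t_{\max}-1$. At test time it then has probability $\mu(s)=2s/(1+s)$, and $\sigma^2(s)=\mu(s)(1-\mu(s))$. One training neighbor has Fisher information $1/(s(1-s))$, so the efficient variance for estimating $\mu(s)$ is

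$$\mu'(s)^2s(1-s)=\frac{2\sigma^2(s)}{(1+s)^2}.$$

Choose $s_0\in(0,1)$ with $2/(1+s_0)^2>\gamma$, and let $Z$ be a centered Gaussian with this variance at $s_0$. Choose $L$ so large that the loss $\ell(z)=\min(z^2,L^2)$ satisfies $\mathbb E\ell(Z)>\gamma\sigma^2(s_0)$.

Let $T_d$ be the first coordinate of the training message. The loss is $2L$-Lipschitz, so comparison with the test message gives, for every $s$,

$$\mathcal R_d(s):=\mathbb E_s\,\ell\big(\sqrt d\,(T_d-\mu(s))\big)\le\gamma\sigma^2(s)+2L\sqrt d\;\mathrm{Sh}.$$

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to any estimators of a differentiable parameter, with bowl-shaped loss, in an i.i.d. model that is differentiable in quadratic mean with positive information. These conditions hold here. Randomization is covered by attaching an independent uniform variable to each observation. The theorem states that

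$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_{d\to\infty}\ \max_{h\in H}\mathcal R_d(s_0+h/\sqrt d)\ge\mathbb E\ell(Z).$$

Hence $\liminf_d\sqrt d\;\mathrm{Sh}\ge(\mathbb E\ell(Z)-\gamma\sigma^2(s_0))/(2L)>0$. ∎

### A.7 Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* Explore only the selected edges. Given the selected types, the selected nodes are independent and uniform within those types. Until a node repeats, the exploration has the law of the tree model. It visits at most $S_{K+1}$ nodes, so a repeat has probability at most $\binom{S_{K+1}}{2}/N$. Add this error at each of the two times. ∎

*Proof of Proposition 6.2.* When a node of label $y$ is processed, no pair joining it to a node outside the tree has been examined. The numbers of accepted neighbors of the various types $c$ are therefore independent $\mathrm{Bin}(N-k_c,r_c)$ variables. Here $k_c\le S_{K+1}$ counts the nodes of type $c$ already in the tree, and $r_c=wg/(2N)$.

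The sum of $Nr_c$ over types with label $\tilde y$ is $\sum_{\Delta\ge0}g(y,\tilde y,\Delta)$, which does not depend on time. A Bernoulli variable of mean $r$ can be coupled to a Poisson variable of mean $r$ with failure probability at most $r^2$. So the counts can be coupled to independent $\mathrm{Poisson}(Nr_c)$ variables with failure probability at most

$$\sum_c(k_cr_c+Nr_c^2)\le D(S_{K+1}+D)/N.$$

With Poisson counts, the law of the selected label list does not depend on time. A union bound over at most $S_K$ processed nodes, at each of the two times, completes the proof. ∎
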